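\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pat}[2]{\langle #1\,;\,#2\rangle}

\title{Tail independence of geometrically recurrent Markov fields\\
under reflection positivity or total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
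A stationary Markov chain can be reversible, totally positive and geometrically ergodic, and still be tail dependent.
We show that Markov random fields on $\Z^d$, $d\ge 2$, behave differently.
We consider stationary fields of finite range which are geometrically recurrent: a shortage of moderate values in a large cube is exponentially unlikely in its volume.
Suppose such a field is reflection positive in the coordinate and diagonal hyperplanes, and its potential is bounded on the moderate values.
Then all its tail dependence functions vanish, and two distinct sites both fall below the $s$-quantile with probability at most $s\exp(1-c(\log 1/s)^{1-1/d})$.
If the field is instead totally positive, no symmetry is needed.
Lower tail dependence is then confined to one direction, and the logarithms of the conditional exceedance probabilities at two linearly independent lags have product at least $c\log(1/s)$ for small $s$.
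Both bounds are optimal up to the constant $c$.
Neither requires an assumption on the form of the interaction in the tails.
\end{abstract}

\section{Introduction}

Whether extreme events occur alone or in clusters is a basic question for any model of rainfall, temperatures or financial losses.
For a copula $C$, the answer is recorded by the lower tail dependence function
\[
 \Lambda(w\,;C)=\lim_{s\searrow0}\frac{C(sw)}{s}~,
\]
which vanishes in the case of tail independence.
In a stationary Markov chain with copula $C$, the copula at lag $n$ is the $n$-fold Markov product of \citet{DNO}.
\citet{SS} constructed a corresponding product of tail dependence functions and gave conditions under which it describes the tails of a Markov product of copulas.
They also proved that its iterates tend to zero unless the tail dependence is perfect.
Markov chains can therefore supply what applications often call for, namely tail dependence between neighbours that fades with the lag.
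This is compatible with very regular behaviour: the Clayton chain is tail dependent, reversible, totally positive and, by \citet{CWY}, geometrically ergodic.

This paper asks what remains when the Markov property is imposed in several directions at once, as it is in spatial statistics.
The tail theory of Markov chains, which goes back to \citet{Smith} and \citet{Perfekt}, was carried over to trees by \citet{Segers} and to block graphs by \citet{AS}, who ask what happens on more general graphs.
Asymptotically independent models on block graphs are treated by \citet{PW}.
The limiting models themselves can be defined on other graphs, see \citet{EH} and, for the totally positive case, \citet{REZ}.
This does not tell us whether a stationary Markov field on a lattice has such a limit.
The closest negative results concern special distributions.
Nondegenerate Gaussian pairs are tail independent \citep{Sibuya}, and conditional independence forces independence in max-stable vectors with a positive continuous density \citep{PS}.

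We show that on $\Z^d$, $d\ge2$, the lattice itself obstructs tail dependence.
Let $C_y$ be the copula at lag $y\neq0$ of a stationary Markov field of finite range.
We assume geometric recurrence, a large deviation bound which every geometrically ergodic chain satisfies and which can fail only at a first-order phase transition (Remark~\ref{rem:recurrence}).
If the field is reflection positive in the coordinate and diagonal hyperplanes, a spatial form of reversibility, and its potential is bounded on moderate values, we prove
\begin{equation}\label{eq:introA}
 C_y(s,s)\le s\exp\bigl(1-c\,(\log 1/s)^{1-1/d}\bigr)~.
\end{equation}
If the field is instead totally positive, we prove for linearly independent lags $y,z$ and small $s$ that
\begin{equation}\label{eq:introB}
 \log\frac{s}{C_y(s,s)}\cdot\log\frac{s}{C_z(s,s)}\ge c\log\frac1s~.
\end{equation}
Both results hold already in the plane, and both are optimal up to the constant $c$.
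We assume neither regular variation nor any convergence of conditional distributions.
The recurrence assumption cannot simply be omitted, and we do not decide whether ergodicity could replace it in the qualitative statements.

The two proofs share one idea.
Two events of probability $s$ which are separated by a shell of moderate values occur together with probability roughly $s^2$.
In two or more dimensions, however, a cluster of extremes can be rearranged so that a shell separates two of its points, while the factor $s$ is paid only once.
The exponent in \eqref{eq:introA} compares the cross-section of this shell with the volume it encloses.
Our tools are the iterated Cauchy--Schwarz inequality of \citet{FILS}, surveyed by \citet{Biskup}, the inequality of \citet{AD}, and a domination argument of \citet{LS}.

Section~\ref{sec:prelim} fixes the notation and discusses the assumptions.
Section~\ref{sec:folding} develops the rearrangement, which Section~\ref{sec:rp} uses to prove \eqref{eq:introA}.
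Section~\ref{sec:tp} proves \eqref{eq:introB}.
Section~\ref{sec:sharp} shows that the bounds are optimal and examines the role of the assumptions.

\section{Notation and preliminaries}\label{sec:prelim}

Unless stated otherwise, $d\ge2$ and $X=(X_x)_{x\in\Z^d}$ is a stationary random field with uniform margins on $(0,1)$.
We write $X_F=(X_x)_{x\in F}$ and denote the copula of $(X_0,X_y)$ by $C_y$.
The unit vectors are $e_1,\dots,e_d$, and intervals of sites are understood as sets of integers.
Distances between sites refer to $\norm{\cdot}_\infty$.

\begin{definition}
The field $X$ is a Markov field of range $\rho\in\N$ if, for every finite $D\subset\Z^d$, the conditional law of $X_D$ given $X_{D^c}$ depends only on $X_{\partial D}$.
Here $\partial D$ consists of the sites outside $D$ within distance $\rho$ of $D$.

A Borel set $K\subset(0,1)$ is called moderate if these conditional laws can be written in the Gibbs form
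\begin{equation}\label{eq:gibbs}
 \frac{1}{Z_D(u_{\partial D})}\prod_{B\cap D\ne\emptyset}\psi_B(u_B)\prod_{x\in D}\mu(\mathrm du_x)
 \qquad\text{with}\qquad \sup_B\,\sup_{u\in K^B}|\log\psi_B(u)|<\infty~.
\end{equation}
Here $B$ runs through the sets of diameter at most $\rho$, the functions $\psi_B\ge0$ are measurable, and $\mu$ is $\sigma$-finite.
\end{definition}

For example, if every edge of the lattice carries the same positive continuous function $\psi$ on $(0,1)^2$, then every compact subset of $(0,1)$ is moderate.
The behaviour of $\psi$ near the boundary is arbitrary.

A \emph{cell} of $\Z^d$ is a translate of $\{0,1\}^d$.
Given $K$, we call a cell moderate if $X$ takes values in $K$ at all its sites, and we write $N(B)$ for the number of moderate cells contained in $B$.

\begin{definition}
The field $X$ is geometrically recurrent to $K$ if there is $\gamma\in(0,1)$ such that
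\begin{equation}\label{eq:rec}
 \P\bigl(N([0,n]^d)\le\gamma n^d\bigr)\le e^{-\gamma n^d}\qquad\text{for all large }n~.
\end{equation}
\end{definition}

\begin{remark}\label{rem:recurrence}
Suppose that a cell is moderate with probability $p>0$.
Then \eqref{eq:rec} follows from any sub-Gaussian concentration inequality for functions with bounded differences.
For $d=1$ it therefore holds for all geometrically ergodic chains, by \citet{DG}.
In general, it holds whenever the pressure
\[
 \phi(h)=\limsup_{n\to\infty}n^{-d}\log\E\, e^{hN([0,n]^d)}
\]
is differentiable at $0$.
Indeed, if \eqref{eq:rec} fails for every $\gamma$, then $\phi(h)=0$ for $h<0$, whereas $\phi(h)\ge ph$ for $h>0$ by Jensen's inequality.
In this sense, \eqref{eq:rec} can fail only at a first-order phase transition.
\end{remark}

A \emph{mirror} is a hyperplane $\{x_i=t\}$ or $\{x_i\pm x_j=t\}$ with $t\in\Z$ and $i\ne j$.
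By a \emph{half-space} we mean the set of sites lying on a mirror or on one given side of it.
The reflection $\theta$ in a mirror acts on sites, events and random variables.

\begin{definition}
The field $X$ is reflection positive if, for every half-space $U$ with associated reflection $\theta$, the law of $X$ is invariant under $\theta$ and $\E[f\cdot\theta f]\ge0$ for all bounded measurable functions $f$ of $X_U$.
\end{definition}

\begin{remark}\label{rem:rp}
If the law is invariant and the two sides of the mirror $H$ are conditionally independent given $X_H$, then $\E[f\cdot\theta f]=\E[\E(f\mid X_H)^2]\ge0$.
Thus reversible Markov chains are reflection positive.
Now let every edge of $\Z^d$ carry the same symmetric function $\psi$, and suppose that the finite-volume laws, with a free or a constant boundary condition, converge to one limit along all increasing sequences of finite sets exhausting $\Z^d$.
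This limit is reflection positive, because no edge crosses a mirror and the sets can be chosen symmetric with respect to any given mirror.
\end{remark}

\begin{definition}
The field $X$ is totally positive if
\begin{equation}\label{eq:tp}
 \P(X_F\in E)\,\P(X_F\in G)\le\P(X_F\in E')\,\P(X_F\in G')
\end{equation}
for all finite $F$ and all Borel sets such that $u\vee v\in E'$ and $u\wedge v\in G'$ whenever $u\in E$ and $v\in G$.
\end{definition}

By the four functions theorem \citep{AD,KR}, inequality \eqref{eq:tp} holds for every law whose density $f$ with respect to a product measure satisfies $f(u)f(v)\le f(u\vee v)f(u\wedge v)$.
Such laws are called MTP$_2$.
Their margins are again MTP$_2$, and increasing functions are nonnegatively correlated under them (the FKG inequality).

\section{Stretching and folding of events}\label{sec:folding}

In this section, $X$ is a reflection positive Markov field of range $\rho$ with a moderate set $K$, and a cell is moderate with probability $p>0$.
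For a half-space $U$ and an event $G$ determined by $X_U$, put
\[
 \norm{G}_U=\P(G\cap\theta G)^{1/2}~.
\]
We write $\norm{G}_{i,t}$ if $U=\{x_i\le t\}$.
The form $(f,g)\mapsto\E[f\cdot\theta g]$ is symmetric and positive semidefinite.
Hence $\norm{\cdot}_U$, which is clearly monotone, is subadditive on events, and
\begin{equation}\label{eq:cs}
 \P(G\cap G')\le\norm{G}_U\,\norm{G'}_{U'}
\end{equation}
whenever $G'$ is determined by the opposite half-space $U'$.
In particular,
\begin{equation}\label{eq:square}
 \P(G\cap\theta G)\ge\P(G)^2~.
\end{equation}

The first lemma is a version of the multiple reflection argument.
It bounds the cost of repeating one slab of a configuration.

\begin{lemma}\label{lem:stretch}
Let $G$ be determined by the sites in $\{x_i\le t\}$, and $E$ by those in $\{t\le x_i\le t+1\}$.
Put $E_1=E$, and let $E_{j+1}$ be the mirror image of $E_j$ in $\{x_i=t+j\}$.
Then $\norm{G\cap E}_{i,t+1}\le\norm{G}_{i,t}$.
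If $\norm{G}_{i,t}>0$, then for all $k\ge1$,
\[
 \P(G\cap E_1\cap\dots\cap E_{2k}\cap G')\ge\norm{G}_{i,t}^2\left(\frac{\norm{G\cap E}_{i,t+1}}{\norm{G}_{i,t}}\right)^{2k},
\]
where $G'$ is the mirror image of $G$ in $\{x_i=t+k\}$.
\end{lemma}

\begin{proof}
Let $v_k=\norm{G\cap E_1\cap\dots\cap E_k}_{i,t+k}$, so that the probability in question equals $v_k^2$.
We split the event at the mirror $\{x_i=t+k-1\}$.
The part $G\cap E_1\cap\dots\cap E_{k-1}$ has norm $v_{k-1}$.
The part $E_k\cap\dots\cap E_{2k}\cap G'$ is a mirror image of $G\cap E_1\cap\dots\cap E_{k+1}$ and has norm $v_{k+1}$.
Thus $v_k^2\le v_{k-1}v_{k+1}$ by \eqref{eq:cs}.
If $v_1=0$, there is nothing to prove.
Otherwise all $v_k$ are positive and $v_k\ge v_0(v_1/v_0)^k$.
As $v_k\le1$, this also forces $v_1\le v_0$.
\end{proof}

Now fix a Borel set $A\subset(0,1)$ with $\P(X_0\in A)=s>0$.
For finite $F,W\subset\Z^d$, we consider the \emph{pattern}
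\[
 \pat{F}{W}=\{X_x\in A\text{ for all }x\in F,\ X_x\in K\text{ for all }x\in W\}~.
\]
The \emph{fold} onto a half-space $U$ is the map $\pi$ which equals the identity on $U$ and $\theta$ on $U'$.
Folding a pattern means replacing it by $\pat{\pi^{-1}F}{\pi^{-1}W}$.
This keeps the constraints in $U$, discards the others, and adds the mirror images of those that were kept.

\begin{lemma}\label{lem:fold}
If $F$ meets $U'$, possibly on the mirror, then
\[
 \frac{\P\pat{\pi^{-1}F}{\pi^{-1}W}}{s}\ge\left(\frac{\P\pat FW}{s}\right)^2.
\]
\end{lemma}

\begin{proof}
Let $G=\pat{F\cap U}{W\cap U}$ and $z\in F\cap U'$.
By \eqref{eq:cs}, we have $\P\pat FW\le\P(G,\,X_z\in A)\le\norm{G}_U\sqrt s$.
The folded pattern is $G\cap\theta G$.
\end{proof}

The Markov property enters only through the next lemma.
It concerns the shell $S_r=\{x: r\le\norm{x}_\infty<r+2\rho\}$.

\begin{lemma}\label{lem:shell}
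There is a constant $M$, independent of $A$, such that
\[
 \P\pat{\{0,z\}}{S_r}\le e^{Mr^d}s^2\qquad\text{for all }r\ge1\text{ and }\norm z_\infty\ge r+2\rho~.
\]
\end{lemma}

\begin{proof}
Let $D=\{\norm x_\infty<r+\rho\}$, $I=\pat{\emptyset}{S_r\cap D}$ and $O=\pat{\emptyset}{S_r\setminus D}$.
Applying \eqref{eq:square} $j$ times in each coordinate gives $\P\pat{\emptyset}{[0,2^j]^d}\ge p^{2^{jd}}$.
Hence $\P(I\cap O)\ge e^{-M_1r^d}$ for some constant $M_1$.

For a configuration $\eta\in O$ on $D^c$, let $g(\eta)$ be the conditional probability of $\{X_0\in A\}$ given $I$ and $X_{D^c}=\eta$.
By \eqref{eq:gibbs}, this is a ratio of two integrals over $I$.
They depend on $\eta$ only through those $\psi_B$ for which $B$ meets both $D$ and $D^c$.
Every such $B$ lies in $S_r$, so these factors are evaluated on $K^B$.
Therefore $g(\eta)\le e^{M_2r^d}g(\eta')$ for $\eta,\eta'\in O$.
Averaging over $\eta'$ with respect to $\P(\cdot\mid I\cap O)$ yields
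\[
 g(\eta)\le e^{M_2r^d}\,\P(X_0\in A\mid I\cap O)\le e^{(M_1+M_2)r^d}s~.
\]
Since $z\notin D$, the claim follows by conditioning on $X_{D^c}$.
\end{proof}

We can now prove the central estimate.
Its hypothesis says that an extreme value and a positive fraction of moderate cells can be repeated along a line at a low cost.

\begin{proposition}\label{prop:main}
For all $\gamma,b>0$ there is a constant $M$, independent of $A$ and $R$, with the following property.
If $R\in\N$ and $\Q$ is a family of at least $\gamma R^{d-1}$ cells of $\Z^{d-1}$ contained in $[0,R]^{d-1}$ such that
\begin{equation}\label{eq:hyp}
 \bigl\lVert\pat{\{0\}}{[0,1]\times\textstyle\bigcup\Q}\bigr\rVert_{1,1}\ge\sqrt s\,e^{-bR^{d-1}},
\end{equation}
then $\log(1/s)\le MR^d$.
\end{proposition}

\begin{proof}
Put $\ell=d(d+2\rho)R$.
We call a pattern \emph{cheap} if its probability is at least $se^{-MR^d}$.
The constant $M$ does not depend on $A$ or $R$.
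It increases from step to step, and the number of steps depends only on $d$.
A fold to which Lemma~\ref{lem:fold} applies turns a cheap pattern into a cheap pattern, and so does the removal of constraints.
We will construct a cheap pattern of the form treated in Lemma~\ref{lem:shell}.

\emph{Step 1: Rods.}
We apply Lemma~\ref{lem:stretch} with $i=1$, $t=0$, $k=\ell$, $G=\{X_0\in A\}$ and $E=\pat{\emptyset}{[0,1]\times\bigcup\Q}$.
As $\norm G_{1,0}=\sqrt s$, assumption \eqref{eq:hyp} shows that $\pat{\{0,2\ell e_1\}}{[0,2\ell]\times\bigcup\Q}$ is cheap.
Next we fold onto $\{x_1\ge x_j\}$ for $j=2,\dots,d$.
Lemma~\ref{lem:fold} applies because $0$ lies on each mirror.
The fold with index $j$ creates the point $2\ell e_j$.
It keeps the points $0$ and $2\ell e_i$, $i<j$, as well as the set $[R,\ell]\times\bigcup\Q$.

This proves the case $i=1$ of the following claim.
For $1\le i\le d$, there is a family $\Q_i$ of at least $\gamma_iR^{d-i}$ cells in $[0,R]^{d-i}$, where $\gamma_i=2^{1-i}\gamma$, such that $\pat{F_i}{W_i}$ is cheap for
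\[
 F_i=\bigl(\{0,2\ell\}^i\times\{0\}^{d-i}\bigr)\cup\{2\ell e_j:j>i\}~,\qquad W_i=[R,\ell]^i\times\textstyle\bigcup\Q_i~.
\]
For $i=d$ this is to be read as $W_d=[R,\ell]^d$.

\emph{Step 2: From rods to a solid cube.}
Let $2\le i\le d$ and assume the claim for $i-1$.
For $0\le t\le R$, let $G_t$ consist of the constraints of $\pat{F_{i-1}}{W_{i-1}}$ at the sites with $x_i\le t$, and put $u_t=\norm{G_t}_{i,t}$.
By Lemma~\ref{lem:stretch}, the sequence $u_t$ is nonincreasing.
We have $u_0\le\sqrt s$ since $0\in F_{i-1}$.
Since $2\ell e_i\in F_{i-1}$, inequality \eqref{eq:cs} gives $u_R\sqrt s\ge se^{-MR^d}$.
Consequently,
\[
 \sum_{t=0}^{R-1}\log\frac{u_t}{u_{t+1}}\le MR^d~,
\]
and all terms of the sum are nonnegative.

For $0\le t<R$, let $\Q(t)$ be the family of cells $Q$ with $[t,t+1]\times Q\in\Q_{i-1}$.
Each $\Q(t)$ has at most $R^{d-i}$ elements.
Thus at least $\gamma_iR$ values of $t$ satisfy $|\Q(t)|\ge\gamma_iR^{d-i}$, and one of them also satisfies
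\[
 \log(u_t/u_{t+1})\le MR^{d-1}/\gamma_i~.
\]
Fix this $t$ and put $\Q_i=\Q(t)$.
We apply Lemma~\ref{lem:stretch} with $k=\ell-t$ and $G=G_t$, where $E$ consists of the constraints at the sites with $x_i\in\{t,t+1\}$.
The resulting event has probability at least $u_R^2(u_{t+1}/u_t)^{2\ell}$ and is therefore cheap.
It requires values in $A$ on $F_{i-1}\cap\{x_i=0\}$ and on the translate of this set by $2\ell e_i$.
It also requires values in $K$ on $[R,\ell]^{i-1}\times[t,2\ell-t]\times\bigcup\Q_i$.
Hence it is contained in $\pat{F_i}{W_i}$, which proves the claim.
In particular,
\[
 \pat{\{0,2\ell\}^d}{[R,\ell]^d}\quad\text{is cheap.}
\]

\emph{Step 3: From the cube to a shell.}
Let $\mathbb B$ be the Euclidean ball of radius $\ell$ around $0$, and let $z=(2\ell,\dots,2\ell)$.
All half-spaces in this step contain $0$ and $z$.
The folds therefore keep the constraints at these two points and map $\mathbb B$ into itself.
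For $1\le i\le d$, define
\[
 V_i=\{x:\ x_j\ge0\text{ for }j<i,\ \ x_j\ge R\text{ for }i\le j<d,\ \ x_d\ge iR\}~.
\]
Our pattern requires values in $K$ on $V_1\cap\mathbb B$.
For $i=1,\dots,d-1$, we fold onto $\{x_d-x_i\le iR\}$.
Lemma~\ref{lem:fold} applies, because the corner $z-2\ell e_i$ lies in the opposite half-space and is kept by the preceding folds.

The $i$-th fold maps $V_{i+1}$ into $V_i$.
Indeed, let $x\in V_{i+1}$.
If $x_d-x_i\le iR$, then $x$ is fixed and $x_i\ge R$.
Otherwise $(x_i,x_d)$ is replaced by $(x_d-iR,\,x_i+iR)$, and these two numbers are at least $R$ and $iR$, respectively.
After the $d-1$ folds, the pattern thus requires values in $K$ on $V_d\cap\mathbb B$.

We then fold onto $\{x_d\ge x_i\}$ for $i=1,\dots,d-1$, and finally onto $\{x_i\ge0\}$ for $i=1,\dots,d$.
All these mirrors contain $0$.
Taking preimages in this order amounts to taking the preimage under a map which first replaces all coordinates by their absolute values and then moves a largest one to the last position.
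This map sends $\{\norm x_\infty\ge dR\}$ into $V_d$.
Since $S_{dR}\subset\mathbb B$, the pattern $\pat{\{0,z\}}{S_{dR}}$ is cheap.

Lemma~\ref{lem:shell} now gives $se^{-MR^d}\le e^{MR^d}s^2$, and the assertion follows.
\end{proof}

\section{Tail independence of reflection positive fields}\label{sec:rp}

Our first main result applies to arbitrary rare sets, so it covers both tails at once.
Put
\[
 \omega(s)=\frac1s\,\sup\P(X_0\in A,\ X_y\in A')~,
\]
where the supremum is taken over all $y\ne0$ and all Borel sets $A,A'\subset(0,1)$ of Lebesgue measure $s$.

\begin{theorem}\label{thm:rp}
Let $d\ge2$, and let $X$ be a stationary, reflection positive Markov field of finite range with a moderate set $K$.
\begin{enumerate}
\item If $X$ is geometrically recurrent to $K$, then there is $c>0$ such that
\[
 \omega(s)\le\exp\bigl(1-c\,(\log1/s)^{1-1/d}\bigr)\qquad\text{for all }s\in(0,1)~.
\]
\item Suppose only that for every $b>0$ there is $R\in\N$ with
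\begin{equation}\label{eq:tube}
 \P\bigl(N([0,n]\times[0,R]^{d-1})=0\bigr)\le e^{-bn}\qquad\text{for all large }n~.
\end{equation}
Then $\omega(s)\to0$ as $s\searrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Either assumption implies $p>0$.
Let $A$ and $A'$ have measure $s$, put $G=\{X_0\in A\}$, and define $\lambda\in[0,\infty]$ by $\norm G_{1,1}=\sqrt s\,e^{-\lambda}$.
By symmetry, it suffices to consider lags with $y_1\ge1$.
Inequality \eqref{eq:cs} and the first assertion of Lemma~\ref{lem:stretch} give
\begin{equation}\label{eq:lag}
 \P(X_0\in A,\ X_y\in A')\le\norm G_{1,y_1}\sqrt s\le se^{-\lambda}~.
\end{equation}
It remains to bound $\lambda$ from below, and we may assume $\lambda<\infty$.

For $\gamma\ge0$ and $R\in\N$, consider the event
\[
 E=\bigl\{N([0,1]\times[0,R]^{d-1})\le\gamma R^{d-1}\bigr\}
\]
and put $\beta=\norm{G\cap E}_{1,1}/\sqrt s$.
By Lemma~\ref{lem:stretch}, every even $n\ge2$ satisfies
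\begin{equation}\label{eq:sparse}
 \P\bigl(N([0,n]\times[0,R]^{d-1})\le\gamma nR^{d-1}\bigr)\ge s\beta^n~.
\end{equation}
The complement of $E$ is the union of at most $2^{R^{d-1}}$ patterns $\pat{\emptyset}{[0,1]\times\bigcup\Q}$ with $|\Q|>\gamma R^{d-1}$.
Suppose that $\beta\le e^{-b}$ for some $b\ge\lambda+1$.
By subadditivity, one of these families then satisfies
\begin{equation}\label{eq:dense}
 \bigl\lVert\pat{\{0\}}{[0,1]\times\textstyle\bigcup\Q}\bigr\rVert_{1,1}
 \ge\sqrt s\,(e^{-\lambda}-e^{-b})\,2^{-R^{d-1}}\ge\sqrt s\,e^{-b-R^{d-1}}~.
\end{equation}
\begin{enumerate}
\item Take $\gamma$ from \eqref{eq:rec}, and let $R$ be the smallest positive integer with $\gamma R^{d-1}\ge\lambda+1$.
For $n=2^jR$, we reflect the event in \eqref{eq:sparse} $j$ times in each of the directions $2,\dots,d$.
By \eqref{eq:square} and \eqref{eq:rec}, for large $j$,
\[
 (s\beta^n)^{(n/R)^{d-1}}\le\P\bigl(N([0,n]^d)\le\gamma n^d\bigr)\le e^{-\gamma n^d}~.
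\]
Letting $j\to\infty$ yields $\beta\le e^{-\gamma R^{d-1}}$.
Thus \eqref{eq:dense} holds with $b=\gamma R^{d-1}$.
Proposition~\ref{prop:main}, with the parameters $\gamma$ and $\gamma+1$, gives
\[
 \log(1/s)\le MR^d\le M'(\lambda+1)^{d/(d-1)}
\]
with constants independent of $A$.
Together with \eqref{eq:lag}, this is the first assertion.
\item Fix $b>1$, take $R$ from \eqref{eq:tube}, and let $\gamma=0$.
Then \eqref{eq:sparse} implies $\beta\le e^{-b}$.
If $\lambda\le b-1$, then \eqref{eq:dense} holds for a nonempty family $\Q$.
Proposition~\ref{prop:main}, with the parameters $R^{1-d}$ and $b+1$, shows that $s\ge s_0$ for some $s_0>0$ independent of $A$.
Hence $\omega(s)\le e^{1-b}$ for $s<s_0$, and $b$ was arbitrary.\qedhere
\end{enumerate}
\end{proof}

The rate in the first part is faster than every power of $1/\log(1/s)$.
This allows us to sum over the lags.

\begin{corollary}
Under the assumptions of either part of Theorem~\ref{thm:rp}, the tail dependence function of $X_F$ exists and vanishes for every finite $F$ with at least two sites.
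Under the assumptions of the first part, if moreover $\sup_s|C_y(s,s)-s^2|$ decays exponentially in $\norm y_\infty$, then
\[
 \sum_{y\ne0}\bigl|\P(X_y\le s\mid X_0\le s)-s\bigr|\longrightarrow0\qquad\text{as }s\searrow0~.
\]
\end{corollary}

\begin{proof}
With $\bar w=\max_xw_x$, the copula of $X_F$ at $sw$ is at most $s\bar w\,\omega(s\bar w)$.
This proves the first claim.
In the sum, the lags with $\norm y_\infty>M\log(1/s)$ contribute $o(1)$ if $M$ is large.
The remaining $O((\log1/s)^d)$ terms are each at most $\omega(s)+s$.
\end{proof}

In particular, a tail dependent Markov chain cannot occur as a row of such a field.

\section{Totally positive fields}\label{sec:tp}

We now drop all symmetry assumptions, as well as the Gibbs form \eqref{eq:gibbs}.
A field with independent rows can be tail dependent along the rows.
The next theorem shows that, under total positivity and a one-sided recurrence condition, one direction is all that is possible.
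For $y\ne0$, put
\[
 \lambda_y(s)=\log\frac{s}{C_y(s,s)}=-\log\P(X_y\le s\mid X_0\le s)~.
\]

\begin{theorem}\label{thm:tp}
Let $d\ge2$, and let $X$ be a stationary, totally positive Markov field of finite range.
Suppose there are $a\in(0,1)$ and $\gamma>0$ such that
\begin{equation}\label{eq:hole}
 \P\bigl(X_x\le a\text{ for all }x\in[0,n]^d\bigr)\le e^{-\gamma n^d}\qquad\text{for all large }n~.
\end{equation}
Then, for any linearly independent $y,z\in\Z^d$, there is $c>0$ such that
\[
 \lambda_y(s)\,\lambda_z(s)\ge c\log(1/s)\qquad\text{for all }s\in(0,a]~.
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:hole} follows from geometric recurrence to any $K\subset(a,1)$.
It is also generic in the following sense.
Let $P_B$ be finite-volume MTP$_2$ laws, with arbitrary margins, and let $P_B^h$ be proportional to $e^{h\nu(B)}P_B$, where $\nu(B)=|\{x\in B:X_x>a\}|$.
For $h>h'$ and $W\subset B$, the FKG inequality and Jensen's inequality give
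\[
 P_B^h\bigl(\nu(W)=0\bigr)\le\frac{E_B^{h'}e^{(h-h')\nu(B\setminus W)}}{E_B^{h'}e^{(h-h')\nu(B)}}\le e^{-(h-h')E^{h'}_B\nu(W)}~.
\]
Consider those $h$ for which $P_B^h$ converges, as $B\nearrow\Z^d$, to a stationary field with continuous margins which exceeds $a$ with positive probability.
Among them, \eqref{eq:hole} can fail only for the smallest.
\end{remark}

The proof needs three lemmas, in which the assumptions of Theorem~\ref{thm:tp} are in force.
We fix $s\in(0,a]$ and drop it from the notation $\lambda_y(s)$.
For finite sets of sites, let
\[
 L_F=\{X_x\le s\text{ for all }x\in F\}\qquad\text{and}\qquad H_W=\{X_x>a\text{ for all }x\in W\}~.
\]

\begin{lemma}\label{lem:tp}
\begin{enumerate}
\item $\P(L_{F\cup F'})\,\P(L_{F\cap F'})\ge\P(L_F)\,\P(L_{F'})$.
\item The probability $\P(X_x>a\mid L_F)$ is nonincreasing in $F$, and
\[
 \P(H_W\mid L_F)\ge\prod_{x\in W}\P(X_x>a\mid L_F)~.
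\]
\item Let $V$ be finite with $0\notin V$.
Let $G\subset(0,1)^V$ be a Borel set with $\P(X_V\in G)>0$ such that $u\vee v\in G$ for all $u\in G$ and $v\in(0,a]^V$.
Then, for all $t$,
\[
 \P(X_0\le t\mid X_V\in G)\le\P(X_0\le t\mid X_V\in(0,a]^V)~.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All claims are instances of \eqref{eq:tp}, and we name the two events on its left-hand side.
For the first claim, take $L_F$ and $L_{F'}$.
For the monotonicity in the second, take $\{X_x>a\}\cap L_{F'}$ and $L_F$, where $F\subset F'$.
For the product bound, take $H_W\cap L_F$ and $\{X_x>a\}\cap L_F$, and use induction.
For the third claim, take $\{X_0\le t,\,X_V\in G\}$ and $\{X_V\in(0,a]^V\}$.
\end{proof}

Call $\{x,x+y,\dots,x+(k-1)y\}$ a row of length $k$.
We apply the first claim along each row and then to the union of the rows.
If $F$ is contained in $n$ disjoint rows of length $k$, this gives
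\begin{equation}\label{eq:rows}
 \P(L_F)\ge s^ne^{-nk\lambda_y}~.
\end{equation}

The next lemma follows the argument by which \citet{LS} derive the domination of a product measure from a bound such as \eqref{eq:hole}.

\begin{lemma}\label{lem:dom}
There is $\delta\in(0,1)$, depending only on $\gamma$, such that
\[
 \sum_{x\in W}\P(X_x>a\mid E)\ge2\delta|W|+\log\P(E)
\]
for every finite $W$ and every event $E$ of positive probability.
\end{lemma}

\begin{proof}
Let $V$ be a finite set of sites which precede $0$ in the lexicographic order, and put $q=\P(X_0\le a\mid X_V\in(0,a]^V)$.
We expand the probability in \eqref{eq:hole} by the chain rule in this order.
By the second part of Lemma~\ref{lem:tp} with $s=a$, every factor is at least $a$, and all but $o(n^d)$ factors are at least $q$.
Thus $q\le e^{-\gamma}$.

Now reveal the indicators of the events $\{X_x>a\}$, $x\in W$, in lexicographic order.
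By the third part of Lemma~\ref{lem:tp}, each of them equals one with conditional probability at least $1-e^{-\gamma}$.
Their sum $\nu$ therefore satisfies $\E e^{-\nu}\le e^{-2\delta|W|}$, where $e^{-2\delta}=1-(1-e^{-\gamma})(1-e^{-1})$.
By Jensen's inequality,
\[
 e^{-\E(\nu\mid E)}\le\E(e^{-\nu}\mid E)\le e^{-2\delta|W|}/\P(E)~.\qedhere
\]
\end{proof}

For a subgroup $\Gamma$ of $\Z^d$, we collect the sites which are pulled down by extremes on $\Gamma$:
\[
 T(\Gamma)=\{x\in\Z^d:\ \P(X_x>a\mid L_F)<\delta\text{ for some finite }F\subset\Gamma\}~.
\]
This set contains $\Gamma$ and, by stationarity, is a union of cosets of $\Gamma$.

\begin{lemma}\label{lem:cosets}
Let $m\in\N$ and $\Gamma=\Z y+\Z mz$.
Then $T(\Gamma)$ consists of at most $\lambda_y/\delta$ cosets of $\Gamma$.
In particular, $\lambda_y\ge\delta$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_q\in T(\Gamma)$ lie in distinct cosets, and put $\Gamma_n=\{iy+jmz:|i|,|j|\le n\}$.
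There is $n_0$ such that $\P(X_{x_k}>a\mid L_{\Gamma_{n_0}})<\delta$ for all $k$.
Let $F=\Gamma_{n+n_0}$ and $W=\{x_1,\dots,x_q\}+\Gamma_n$.
By stationarity and monotonicity, $\P(X_x>a\mid L_F)<\delta$ for all $x\in W$.
Lemma~\ref{lem:dom} and \eqref{eq:rows} yield
\[
 \delta q(2n+1)^2\le-\log\P(L_F)\le(2n+2n_0+1)^2\lambda_y+(2n+2n_0+1)\log(1/s)~.
\]
Letting $n\to\infty$ gives $\delta q\le\lambda_y$.
\end{proof}

The bound does not depend on $m$, and this is what allows us to separate the rows.

\begin{proof}[Proof of Theorem~\ref{thm:tp}]
We call two sites adjacent if their distance is at most the range $\rho$, and we form connected components accordingly.
Let $f$ be a linear functional on $\R^d$ with $f(y)=0$ and $f(z)=1$.
Between adjacent sites, $f$ changes by at most some constant $\kappa$.
Let $m$ be the smallest integer greater than $\kappa\lambda_y/\delta$, and put $\Gamma=\Z y+\Z mz$ and $T=T(\Gamma)$.
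By Lemma~\ref{lem:cosets}, the set $f(T)$ consists of at most $\lambda_y/\delta$ cosets of $m\Z$, one of which is $m\Z$.
It therefore has a gap longer than $\kappa$ between any two consecutive multiples of $m$.
Hence no two of the lines $\Z y+jmz$, $j\in\Z$, are connected in $T$.

Exchanging $y$ and $z$, we obtain $m'$, $\Gamma'=\Z m'y+\Z z$ and $T'=T(\Gamma')$ such that no two of the lines $im'y+\Z z$, $i\in\Z$, are connected in $T'$.
As $\lambda_z\ge\delta$, we have $m'\le M\lambda_z$.
Here and below, $M$ denotes constants independent of $s$.

The set $T\cap T'$ is invariant under $\Gamma\cap\Gamma'=\Z m'y+\Z mz$.
Let $D$ be its component containing $0$.
By the two separation properties, the sets $D+g$, $g\in\Gamma\cap\Gamma'$, are distinct components.
Thus $D$ meets each coset of $\Gamma\cap\Gamma'$ at most once.
A coset of $\Gamma$ and a coset of $\Gamma'$ intersect in at most one coset of $\Gamma\cap\Gamma'$.
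Lemma~\ref{lem:cosets} therefore gives
\[
 |D|\le\lambda_y\lambda_z/\delta^2\qquad\text{and}\qquad|\partial D|\le M\lambda_y\lambda_z~.
\]

Let $F=\{im'y+jmz:0\le i,j<n\}$ and $W=\partial D+F$.
The set $W$ is disjoint from $T\cap T'$, and $F\subset\Gamma\cap\Gamma'$.
Hence $\P(X_x>a\mid L_F)\ge\delta$ for every $x\in W$.
Lemma~\ref{lem:tp} and \eqref{eq:rows} imply
\begin{equation}\label{eq:lower}
 \P(L_F\cap H_W)\ge s^ne^{-n^2m'\lambda_y}\,\delta^{n^2|\partial D|}~.
\end{equation}

For an upper bound, we apply the third part of Lemma~\ref{lem:tp} to arbitrary Borel sets $G\subset(a,1)^{\partial D}$.
It shows that, almost surely on $H_{\partial D}$,
\[
 \P(X_0\le s\mid X_{\partial D})\le\P(X_0\le s\mid X_{\partial D}\in(0,a]^{\partial D})\le s\,a^{-|\partial D|}~.
\]
For $g\in F$, the only constraint of $L_F\cap H_W$ inside $D+g$ is $X_g\le s$.
By conditioning on the field outside $D+g$ and using the Markov property, we can remove these constraints one at a time.
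This gives
\begin{equation}\label{eq:upper}
 \P(L_F\cap H_W)\le\bigl(s\,a^{-|\partial D|}\bigr)^{n^2}~.
\end{equation}
Comparing \eqref{eq:lower} and \eqref{eq:upper} as $n\to\infty$, we arrive at
\[
 \log\frac1s\le m'\lambda_y+|\partial D|\log\frac1{a\delta}\le M\lambda_y\lambda_z~.\qedhere
\]
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:tp}, the lower tail dependence function of $X_F$ exists and vanishes for every finite $F$ which is not contained in a line.
The lags $y$ with $\liminf_{s\searrow0}C_y(s,s)/s>0$ form a cyclic subgroup of $\Z^d$.
\end{corollary}

\begin{proof}
For linearly independent $y$ and $z$, the theorem gives $\max\{\lambda_y(s),\lambda_z(s)\}\to\infty$ as $s\searrow0$.
This proves the first claim.
We have $\lambda_{-y}=\lambda_y$ by stationarity, and $\lambda_{y+z}\le\lambda_y+\lambda_z$ by the first part of Lemma~\ref{lem:tp}, where $\lambda_0=0$.
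The lags in question therefore form a subgroup, and its rank is at most one.
\end{proof}

\section{Optimality of the bounds}\label{sec:sharp}

In the following field, an extreme value is the top of a hill.
Its rarity is governed by the volume of the base of the hill, while raising the hill by one unit costs only the boundary of the base.

\begin{theorem}\label{thm:sharp}
For every $d\ge2$ there is a stationary nearest-neighbour Markov field which is reflection positive, totally positive and geometrically recurrent to a moderate set $(a,1)$, and which satisfies
\[
 C_{e_i}(s_k,s_k)\ge s_k\exp\bigl(-M(\log1/s_k)^{1-1/d}\bigr)~,\qquad i=1,\dots,d~,
\]
for some constant $M$ and some sequence $s_k\searrow0$.
\end{theorem}

Thus the first part of Theorem~\ref{thm:rp} is optimal up to the constant $c$ in every dimension.
The planar field shows the same for Theorem~\ref{thm:tp}, and independent copies of it in parallel planes do so for $d\ge3$.

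\begin{proof}
Let $\varepsilon>0$ be small.
For finite $B\subset\Z^d$, consider the functions $Y:\Z^d\to\{0,1,2,\dots\}$ which vanish outside $B$ and change by at most one along each edge.
Let $P_B$ give such a function a probability proportional to $\varepsilon^{|\{x:Y_x>0\}|}$.
This law is MTP$_2$.

We first use a Peierls argument.
Suppose that $Y>0$ on a nonempty finite set $F$, and let $D$ be the union of the nearest-neighbour components of $\{Y>0\}$ which meet $F$.
If $|D|=n$, an exploration starting from $F$ determines $D$ by at most $2dn$ binary answers, so there are at most $4^{dn}$ possibilities for $D$.
Given $D$, there are at most $3^n$ possibilities for $Y_D$.
Setting $Y=0$ on $D$ is admissible and multiplies the weight by $\varepsilon^{-n}$.
With $q=6\cdot4^d\varepsilon<1$, we obtain
\begin{equation}\label{eq:peierls}
 P_B(Y>0\text{ on }F)\le\sum_{n\ge|F|}(q/2)^n\le q^{|F|}~.
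\end{equation}
The event $\{Y_x\ge k\}$ forces $Y>0$ on the $\ell^1$-ball of radius $k-1$ around $x$.
Its probability is therefore at most $e^{-ck^d}$, uniformly in $B$.

For $B\subset B'$, the law $P_B$ arises from $P_{B'}$ by conditioning on a decreasing event.
By the FKG inequality, $P_B$ increases stochastically with $B$.
Being tight, it converges to the same limit $P$ along all exhausting sequences.
This limit is stationary and MTP$_2$.
It has the Gibbs form with edge factors $\mathbf 1\{|Y_x-Y_{x'}|\le1\}$, and it is reflection positive by Remark~\ref{rem:rp}.

If $Y$ vanishes identically on at most half of the cells of $[0,n]^d$, then it is positive at $2^{-d-1}n^d$ or more sites of this cube.
By \eqref{eq:peierls}, this has probability at most $2^{(n+1)^d}q^{2^{-d-1}n^d}$, which is below $e^{-n^d}$ if $\varepsilon$ is small.

Put $s_k=P(Y_0\ge k)$.
By the FKG inequality, $Y$ vanishes on $[-k,k]^d$ with probability at least $(1-q)^{(2k+1)^d}$.
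Inserting the hill $\max\{k-\norm x_1,0\}$ into this cube multiplies the weight by at least $\varepsilon^{(2k+1)^d}$.
Hence $P(Y_0=k)>0$ and
\begin{equation}\label{eq:volume}
 ck^d\le\log(1/s_k)\le Mk^d\qquad\text{for all }k\ge1~.
\end{equation}

Given $Y$, let the $X_x$ be independent and uniform on the intervals $(s_{Y_x+1},s_{Y_x})$.
Then $X$ has uniform margins, and $Y_x$ is a nonincreasing function of $X_x$.
The Gibbs form, reflection positivity and total positivity carry over from $Y$ to $X$.
The set $K=(s_1,1)$ is moderate, and \eqref{eq:rec} holds with $\gamma=1/2$.
Finally,
\[
 C_{e_i}(s_k,s_k)=P(Y_0\ge k,\ Y_{e_i}\ge k)\ge s_{k+1}~.
\]
By the upper bound in \eqref{eq:volume}, each range $n\le k<2n$ contains an index $k$ with $\log(s_k/s_{k+1})\le2^dMk^{d-1}$.
By the lower bound, $k^{d-1}\le(c^{-1}\log1/s_k)^{1-1/d}$.
These indices give the required sequence.
\end{proof}

We close with three examples on the role of the assumptions.

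\begin{example}
Let the lines parallel to $e_1$ carry independent stationary Clayton chains.
This field is totally positive, and compact intervals are moderate.
It is geometrically recurrent, since the concentration inequality mentioned in Remark~\ref{rem:recurrence} extends to independent copies.
It satisfies the condition of reflection positivity for all mirrors $\{x_i=t\}$, and it is tail dependent at lag $e_1$.
Hence the diagonal mirrors are needed in Theorem~\ref{thm:rp}, and the one direction permitted by Theorem~\ref{thm:tp} does occur.
\end{example}

\begin{example}
Without either kind of positivity, tail dependence in two directions is possible.
Consider the stationary chain on $\{1,2,\dots\}$ which at each step, with equal probabilities, keeps its value or resamples it from the law $(2^{-k})_{k\ge1}$.
On $\Z^2$, let $Y$ have independent rows of this kind, and let $Y'$ be independent of $Y$ with independent columns of this kind.
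Enumerate the pairs of positive integers in order of their maximum, and transform the rank of $(Y_x,Y'_x)$ into a uniform variable $X_x$ as in the proof of Theorem~\ref{thm:sharp}.
Then $X$ is a nearest-neighbour Markov field, and the interval corresponding to $(1,1)$ is moderate.
The field is geometrically recurrent, because independently at each site both chains are resampled to $1$ with probability $1/16$.
If
\[
 \P(Y_0\vee Y_0'>k)\le s\le\P(Y_0\vee Y'_0\ge k)~,
\]
then $s\le2^{2-k}$ and $C_{e_i}(s,s)\ge2^{-k-1}$.
Thus $C_{e_i}(s,s)\ge s/8$ for all $s$ and $i=1,2$.
\end{example}

\begin{example}
The recurrence assumptions cannot be omitted from either theorem.
For $d\ge3$, let $G$ be the massless Gaussian free field, and let $\xi$ be an independent standard exponential variable.
The field $G-\xi$ has the Gibbs form with edge factors $e^{-(u-v)^2/2}$, and it is reflection positive as a mixture of reflection positive fields.
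The inverse covariance matrix of $G_F$ has nonpositive off-diagonal entries and nonnegative row sums.
Hence $(G_F-\xi,-\xi)$ is MTP$_2$, and $G-\xi$ is totally positive.
These properties are preserved by the transformation to uniform margins.
Nevertheless, by dominated convergence,
\[
 \lim_{t\to\infty}\P(G_y-\xi\le-t\mid G_0-\xi\le-t)=\frac{\E\,e^{-\max\{G_0,G_y\}}}{\E\,e^{-G_0}}>0
\]
for every lag $y$.
\end{example}

\end{document}
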